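# HOW MANY SAMPLE MEANS DOES AN EFFICIENT INDEX POLICY NEED?

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study upper confidence bound policies for the multi-armed bandit problem that keep, for each arm, the sample means of $d$ fixed functions of the reward. We ask how large $d$ must be for the regret to come within a factor $1/(1-\varepsilon)$ of the Lai–Robbins bound. For arbitrary distributions on $[0,1]$ with means at most $1-u$, the least possible $d$ is

$$\frac{1+o(1)}{\pi^2}\Big\{\frac12\log^2\frac1\varepsilon+\log\frac1\varepsilon\,\log\frac1u\Big\}$$

as $\varepsilon\to0$, uniformly in $0<u\le\frac12$. Explicit rational functions attain this number, whereas the number of power moments required is of order $\varepsilon^{-1/2}$. The lower bound rests on a converse theorem for general families, which shows that the constant obtained by contracting the Kullback–Leibler number cannot be improved. It also follows that, among regular one-parameter families, exact efficiency forces an exponential form, and that the Laplacian shifted family needs of the order of $1/\varepsilon$ sample means.

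UPPER CONFIDENCE BOUNDS; ADDITIVE STATISTICS; CONTRACTION PRINCIPLE; RATIONAL APPROXIMATION

AMS 2020 SUBJECT CLASSIFICATION: PRIMARY 62L05; SECONDARY 60F10, 41A20, 41A46

## 1. Introduction

In the multi-armed bandit problem a player samples repeatedly from one of several unknown distributions and tries to accumulate a large reward. Lai and Robbins [12], and Burnetas and Katehakis [5] for general families, showed that the regret of a uniformly good policy is asymptotically at least a constant times $\log n$. The constant is determined by Kullback–Leibler numbers. Ramdas [15] has recently characterized the families for which it can be attained.

Agrawal [2] asked what can be done if each arm is represented by its sample mean alone. He obtained logarithmic regret, with the Kullback–Leibler number replaced by a contraction of it. This loses nothing for one-parameter exponential families, but it does lose in general. He closed by remarking that other additive functionals could be used, and that the whole empirical measure should restore the optimal constant. Two questions remain. Is the loss due to his construction, or to the statistic? And what lies between one sample mean and the empirical measure?

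Rewards in $[0,1]$ have become the standard case. There, policies based on the mean [6], or on the mean and variance [3], are simple but not efficient. The policies of Honda and Takemura [9] and Cappé *et al.* [6] that aim at the optimal constant work with the empirical measure. Several ways of reducing this cost have been proposed. Riou and Honda [16] round the rewards to a grid. Ryu and Bhatt [17] use power moments in the related problem of confidence sequences. Vashishtha [20] obtains logarithmic regret by posterior sampling with bounded memory. Baudry *et al.* [4] use recursive updates that depend on the order of the rewards and on the other arms, and so leave the setting of [2]. Panda and Agrawal [14] name the trade-off between optimality and computation as a direction for further work. To our knowledge, neither the best choice of $d$ additive functionals nor the efficiency that they allow has been determined.

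We answer both questions. Our main result is that, for bounded rewards with means bounded away from the upper endpoint, the smallest loss of efficiency possible with $d$ sample means is

$$\exp\{-\pi\sqrt{2d}+O(\log d)\}.$$

The first $d$ moments lose an amount of order $d^{-2}$.

In Section 2 we define the policies and recall the two known regret bounds that we use. Section 3 contains the large deviation estimates.

In Section 4 we show that the contracted constant is attained, and that no upper confidence bounds based on the same statistic improve on it (Theorem 4.1). A theorem of Koopman–Pitman–Darmois type follows (Corollary 4.2).

In Section 5 we prove the main result (Theorem 5.1). It is deduced from a deterministic statement about Kullback–Leibler numbers (Theorem 5.2), whose negative half covers all continuous summaries, additive or not. The tools come from approximation theory. We use the Chebyshev–Markov rational functions [1], and poles that cluster exponentially, as in Newman [13], with the linearly tapered density discussed in [19]. The use of the Borsuk–Ulam theorem follows DeVore *et al.* [8].

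Section 6 treats power moments and the Laplacian family.

## 2. The problem

Let $\mathcal N$ be a known family of probability measures with finite means on a closed interval $\mathcal X\subset\mathbb R$. Write $\rho f:=\int f\,d\rho$, and let $m_\rho$ be the mean of $\rho$. A *configuration* is a vector $\boldsymbol\rho=(\rho_1,\dots,\rho_p)\in\mathcal N^p$, where $p\ge2$. Arm $j$ produces i.i.d. rewards with law $\rho_j$, independently of the other arms. A policy selects one arm at each stage on the basis of the past. If $T_n(j)$ counts the plays of arm $j$ in the first $n$ stages and $m^*:=\max_jm_{\rho_j}$, the regret is

$$R_n(\boldsymbol\rho):=\sum_{j}(m^*-m_{\rho_j})\,ET_n(j).$$

*Lower bound.* Let $\mathcal I(\nu,\rho):=\int\log(d\nu/d\rho)\,d\nu$ if $\nu\ll\rho$, and $\infty$ otherwise. Put

$$K(\nu,z):=\inf\{\mathcal I(\nu,\rho):\rho\in\mathcal N,\ m_\rho>z\},\qquad \Gamma(\boldsymbol\rho):=\sum_{j:\,m_{\rho_j}<m^*}\frac{m^*-m_{\rho_j}}{K(\rho_j,m^*)}.$$

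**Theorem 2.1** ([12], [5]). *If $R_n(\boldsymbol\rho)=o(n^a)$ for all $a>0$ and all $\boldsymbol\rho$, then $\liminf R_n(\boldsymbol\rho)/\log n\ge\Gamma(\boldsymbol\rho)$ for all $\boldsymbol\rho$.*

We say that a policy has *efficiency* $1-\varepsilon$ on a set of configurations if

$$\limsup_{n\to\infty}\frac{R_n(\boldsymbol\rho)}{\log n}\le\frac{\Gamma(\boldsymbol\rho)}{1-\varepsilon}$$

for every $\boldsymbol\rho$ in the set.

*Index policies.* Let $g_{ni}$, $i\le n$, be Borel functions of $i$ rewards. The associated policy plays each arm once. Thereafter, at stage $n+1$, it plays an arm $j$ for which $g_{n,T_n(j)}$, evaluated at the rewards of that arm, is largest. For a single i.i.d. sequence $X_1,X_2,\dots$ let

$$\tau_n(z):=\sup\{i\le n:g_{ni}(X_1,\dots,X_i)\ge z\},\qquad \sup\varnothing:=0.$$

We impose three conditions.

A1. For each $i$, $g_{ni}$ does not decrease with $n$.

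A2. If $\rho\in\mathcal N$ and $z<m_\rho$, then $P_\rho(\min_{i\le n}g_{ni}<z)=o(1/n)$.

A3. If $\rho\in\mathcal N$ and $z>m_\rho$, then $E_\rho\tau_n(z)=o(n)$.

Conditions A1 and A2 are the definition of upper confidence bounds in [2]. Condition A3 says that the bounds eventually approach the mean. It holds whenever the rates $K^g(\rho,z)$, $z>m_\rho$, in the next theorem are positive.

**Theorem 2.2** (Agrawal [2], Theorem 2.2). *Under* A1 *and* A2,

$$\limsup_{n\to\infty}\frac{R_n(\boldsymbol\rho)}{\log n}\le\sum_{j:\,m_{\rho_j}<m^*}\frac{m^*-m_{\rho_j}}{K^g(\rho_j,m^*)},\quad\text{where}\quad\frac1{K^g(\rho,z)}:=\inf_{\delta>0}\limsup_{n\to\infty}\frac{E_\rho\tau_n(z-\delta)}{\log n}.$$

**Definition 2.3.** A *statistic of dimension $d$* is a locally absolutely continuous map $f:\mathcal X\to\mathbb R^d$ that is integrable under each member of $\mathcal N$. Put $S_i:=f(X_1)+\dots+f(X_i)$. An *$f$-policy* is an index policy satisfying A1–A3 in which each $g_{ni}$ is a Borel function of $S_i/i$.

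No regularity beyond measurability is asked of the indices. Some is needed of $f$, since one sum of a step function with rationally independent values encodes a whole histogram.

## 3. Large deviation preliminaries

Fix a statistic $f$. Coordinates that are affine functions of the others can be discarded, so we assume that $1,f_1,\dots,f_d$ are linearly independent. Define

$$c_\rho(\theta):=\log\int e^{\theta\cdot f}d\rho,\qquad I_\rho(y):=\sup_{\theta\in\mathbb R^d}\{\theta\cdot y-c_\rho(\theta)\}.$$

We use the following standard facts (see [7], Sections 2.2, 4.2, 6.1 and 6.2).

F1. $I_\rho(y)\le\inf\{\mathcal I(\nu',\rho):\nu'f=y\}$, where $\nu'$ ranges over all probability measures on $\mathcal X$ that integrate $f$. Equality holds if $f$ is bounded.

F2. On the interior of the convex hull of the support of $f(X_1)$ under $\rho$, the function $I_\rho$ is finite and continuous, and the supremum defining it is attained.

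F3. For open $G$, $\liminf i^{-1}\log P_\rho(S_i/i\in G)\ge-\inf_GI_\rho$.

Call $\nu$ *full* if Lebesgue measure on $\mathcal X$ is absolutely continuous with respect to $\nu$. In that case $f(X_1)$ is not confined to a hyperplane under $\nu$. Hence, if also $\nu\ll\rho$, the point $\nu f$ lies in the interior described in F2.

Since the indices are only measurable, we need a version of F3 for arbitrary Borel sets. Let $|A|$ denote the Lebesgue measure of $A$.

**Lemma 3.1.** *Let $\nu\in\mathcal N$ be full, let $\nu\ll\rho$, and let $\kappa>I_\rho(\nu f)$. There are $\delta,c,C>0$ such that, with $Q_i:=i\,\nu f+[-\delta i,\delta i]^d$, for all large $i$ and all Borel $A\subset\mathbb R^d$,*

$$P_\nu(S_i\in A)\le C|A|+Ce^{-ci},\qquad P_\rho(S_i\in A)\ge e^{-i\kappa}|A\cap Q_i|.\tag{3.1}$$

*Proof.* By linear independence and absolute continuity, no proper subspace contains $f'(x)$ for almost all $x$. By Fubini's theorem, $\det(f'(x_1),\dots,f'(x_d))\ne0$ on a set of positive measure. This determinant is the Jacobian of $\sum_{k\le d}f(x_k)$. The absolutely continuous part of a full measure has an almost everywhere positive density. The area formula therefore shows that, under a full measure, the law of $S_d$ dominates a non-zero bounded density. The convolution square of that density is continuous. So the law of $S_{2d}$ dominates a positive multiple of Lebesgue measure on some cube. This applies to both $\nu$ and $\rho$.

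Under $\nu$, write the law of each block of $2d$ summands as a mixture in which the uniform law on the cube has positive weight. If some block uses the uniform component, the conditional density of $S_i$ is bounded by a constant. The probability that no block does is exponentially small. This gives the first inequality.

Under $\rho$, let the cube be $w+[-b,b]^d$. By induction, the $k$-fold convolution of the indicator of $[-b,b]$ is at least $(b/2)^{k-1}$ on $[-(k+1)b/2,(k+1)b/2]$. So the law of $S_{2dk}$ dominates $e^{-C_1k}$ times Lebesgue measure on $kw+[-kb/2,kb/2]^d$, for some $C_1>0$. Let $U$ be the sum of the other $i-2dk$ terms of $S_i$. If $\delta i\le kb/4$, then

$$P_\rho(S_i\in A)\ge e^{-C_1k}\,P_\rho\big(\|U-(i\,\nu f-kw)\|_\infty<kb/4\big)\,|A\cap Q_i|.$$

Take $k=\lfloor\alpha i\rfloor$ and $\delta=\alpha b/5$, where $0<\alpha<1/(2d)$. By F3 the last probability is at least $\exp\{-iI_\rho(y_\alpha)-o(i)\}$, where $y_\alpha:=(\nu f-\alpha w)/(1-2d\alpha)$. By F2, $C_1\alpha+I_\rho(y_\alpha)<\kappa$ for small $\alpha$. ∎

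## 4. Upper confidence bounds based on several sample means

The contraction of the Kullback–Leibler number along $f$ is

$$J_f(\nu,z):=\inf\{I_\rho(\nu f):\rho\in\mathcal N,\ m_\rho\ge z\}.$$

Part (a) of the next theorem is the extension foreseen in [2]. Part (b) is its converse.

**Theorem 4.1.** (a) *Suppose that $\mathcal N$ is weakly compact, the mean is continuous on $\mathcal N$, $f$ is bounded, and $J_f(\nu,z)>0$ for all $\nu\in\mathcal N$ and $z>m_\nu$. Then some $f$-policy has $K^g(\nu,z)\ge J_f(\nu,z)$ for all such $\nu$ and $z$.*

(b) *Let $\mathcal N$ and the statistic $f$ be arbitrary. Let arm $j$ have a full law $\nu$, and let $\rho\in\mathcal N$ satisfy $\nu\ll\rho$ and $m_\rho>m^*$. Then every $f$-policy has*

$$\liminf_{n\to\infty}\frac{ET_n(j)}{\log n}\ge\frac1{I_\rho(\nu f)}.$$

*Proof.* (a) Let $\theta_1,\theta_2,\dots$ be dense in $\mathbb R^d$, and put

$$I^i_\rho(y):=\max_{k\le i}\{\theta_k\cdot y-c_\rho(\theta_k)\},\qquad a_{ni}:=\frac{\log n+\log\log(n+2)+3\log i}{i}.$$

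Let $g_{ni}(y)$ be the largest mean of a $\rho\in\mathcal N$ with $I_\rho^i(y)\le a_{ni}$. If there is none, let it be the smallest mean in $\mathcal N$. Since $I^i_\rho(y)$ is jointly continuous, $g_{ni}$ is upper semicontinuous, hence Borel. Condition A1 is clear. Chernoff's inequality gives A2:

$$P_\rho\big(\min_{i\le n}g_{ni}(S_i/i)<m_\rho\big)\le\sum_i ie^{-ia_{ni}}\le\frac2{n\log(n+2)}.$$

Let $0<\kappa<J_f(\nu,z)$. There are $i_0$ and $0<\delta<z-m_\nu$ such that $I_\rho^{i_0}(y)>\kappa$ whenever $m_\rho\ge z-\delta$ and $\|y-\nu f\|\le\delta$. Otherwise compactness would give a $\rho$ with $m_\rho\ge z$ and $I^i_\rho(\nu f)\le\kappa$ for every $i$, so that $I_\rho(\nu f)\le\kappa$.

Thus $g_{ni}(S_i/i)\ge z-\delta$ implies that $i<i_0$, or $\|S_i/i-\nu f\|>\delta$, or $a_{ni}>\kappa$. The last $i$ of the second kind has finite mean under $\nu$, by Hoeffding's inequality. The last $i$ of the third kind is $(1+o(1))\kappa^{-1}\log n$. Hence $K^g(\nu,z)\ge\kappa$, and A3 follows.

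(b) Fix $z\in(m^*,m_\rho)$, $\kappa>I_\rho(\nu f)$ and $0<\gamma<1/\kappa$. For $n/2\le t<n$ let

$$A_{ti}:=\{s:g_{ti}(s/i)<z\},\qquad D_t:=\{S_i\in A_{ti}\text{ for some }i\le\gamma\log n\},$$

where the sums are those of arm $j$. By A2, $P_\rho(S_i\in A_{ti})\le1/t$ for large $t$ and all $i\le t$. Lemma 3.1 then gives $|A_{ti}\cap Q_i|\le e^{i\kappa}/t$ for large $i$. So, for any large fixed $i_1$,

$$P_\nu(D_t)\le\sum_{i<i_1}P_\nu(S_i\in A_{ti})+P_\nu(S_i\notin Q_i\text{ for some }i\ge i_1)+C\sum_{i_1\le i\le\gamma\log n}\Big(\frac{e^{i\kappa}}t+e^{-ci}\Big).$$

The first sum tends to $0$ as $t\to\infty$, because $\nu\ll\rho$. The terms $e^{i\kappa}/t$ add up to $O(n^{\gamma\kappa-1})$. The remaining terms tend to $0$ as $i_1\to\infty$, by the strong law and the convergence of $\sum e^{-ci}$. Therefore $\max_tP_\nu(D_t)\to0$ as $n\to\infty$.

Suppose that $T_n(j)\le\gamma\log n$ and that $D_t$ fails. Then arm $j$ has index at least $z$ after stage $t$, and so does the arm played at stage $t+1$. By A1, an arm is played with index at least $z$ at most $\tau_n(z)$ times up to stage $n$. Since $z>m^*$, A3 shows that the expected number of such plays over all arms is $o(n)$. Hence

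$$(n/2-1)\,P(T_n(j)\le\gamma\log n)\le\sum_tP_\nu(D_t)+o(n)=o(n).$$

So $\liminf ET_n(j)/\log n\ge\gamma$. Let $\gamma\uparrow1/\kappa$ and $\kappa\downarrow I_\rho(\nu f)$. ∎

Take $f(x)=x$ and a family with positive densities on $\mathcal X$. Then (b) and F1 show that no $f$-policy improves on the constant given by the function $J^1$ of [2]. The loss found there is thus due to the statistic.

The next result is a converse to Theorem 5.1 of [2]. It is a bandit counterpart of the classical theorem on sufficient statistics [11]. Kester and Kallenberg [10] found a related phenomenon for large deviations of estimators.

**Corollary 4.2.** *Let $\mathcal N=\{\rho_z\}$ be parametrized, weakly continuously, by its mean $z$, which ranges over an interval. Suppose that each $\rho_z$ has an almost everywhere positive density on $\mathcal X$, and that $\mathcal I(\rho_y,\rho_z)$ is non-decreasing in $z\ge y$. If some $f$-policy has efficiency $1$ on $\mathcal N^p$, then every $\log(d\rho_y/d\rho_w)$ is an affine function of $f$.*

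*Proof.* Let $y<z<w$. Give one arm the law $\rho_y$ and the others the law $\rho_z$. Efficiency and Theorem 4.1(b) give

$$I_{\rho_w}(\rho_yf)\ge K(\rho_y,z)\ge\mathcal I(\rho_y,\rho_z).$$

Let $z\uparrow w$. By lower semicontinuity of $\mathcal I$, we get $I_{\rho_w}(\rho_yf)\ge\mathcal I(\rho_y,\rho_w)$. By F2 the left side is finite and is attained at some $\theta$. Let $d\tilde\rho:=\exp\{\theta\cdot f-c_{\rho_w}(\theta)\}\,d\rho_w$. Then $\mathcal I(\rho_y,\tilde\rho)=\mathcal I(\rho_y,\rho_w)-I_{\rho_w}(\rho_yf)\le0$, so $\rho_y=\tilde\rho$. ∎

## 5. Bounded rewards

In this section $\mathcal N$ is the family of all probability measures on $[0,1]$. Let $0<u\le\frac12$ and $\Lambda:=\log(1/u)$. Let $d(\varepsilon,u)$ be the least dimension of a statistic $f$ for which some $f$-policy has efficiency $1-\varepsilon$ on the configurations with $m^*\le1-u$. Put

$$M(L):=\frac1{\pi^2}\Big(\frac{L^2}2+L\Lambda\Big).$$

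All constants in this section, including those in $O(\cdot)$, are absolute. The constant $C$ may change from line to line, and $L$ is assumed larger than an absolute constant.

**Theorem 5.1.** *With $L=\log(1/\varepsilon)$,*

$$d(\varepsilon,u)=M(L)+O\big((L+\Lambda)\log L\big).$$

*Proof.* Apply Theorem 5.2 below with $L\pm C'\log L$ in place of $L$, where $C'$ is large. This changes $M(L)$ by $O((L+\Lambda)\log L)$. Then use Lemma 5.3. ∎

For fixed $u$, solving for $\varepsilon$ gives the rate stated in the introduction. Letting $u\to0$ shows that the restriction on $m^*$ is necessary: for small $\varepsilon$, no finite number of sample means serves all $m^*<1$.

**Theorem 5.2.** (a) *There is a statistic $f$ with rational coordinates, one of them $x$, and of dimension at most $M(L)+C(\Lambda+L\log L)$, such that $\nu f=\nu'f$ implies*

$$K(\nu',z)\ge(1-L^Ce^{-L})K(\nu,z)\qquad\text{for all }0\le z\le1-u.$$

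(b) *Let $d\le M(L)-CL\log L$, and let $T:\mathcal N\to\mathbb R^d$ be any map that is continuous in total variation. Then there are $\nu,\nu'$ and $0<z\le1-u$ such that $T(\nu)=T(\nu')$ and*

$$K(\nu',z)<(1-L^{-C}e^{-L})K(\nu,z).$$

The proof follows three lemmas. We first recall the dual formula of Honda and Takemura [9]. For $0\le z<1$, the value of $K(\nu,z)$ is unchanged if the constraint $m_\rho>z$ is replaced by $m_\rho\ge z$, and

$$K(\nu,z)=\sup_{0\le\lambda<1/(1-z)}\int\log(1+\lambda(z-x))\,d\nu.\tag{5.1}$$

The derivative of this integral in $\lambda$ is the non-increasing function

$$H_\nu(\lambda):=\int\frac{z-x}{1+\lambda(z-x)}\,d\nu,\qquad\text{so that}\qquad K(\nu,z)=\int_0^{1/(1-z)}H_\nu(\lambda)^+\,d\lambda.\tag{5.2}$$

For $q>0$ let $\ell_q(x):=1-x+qx$. For $0<q\le1$ let $\lambda_q:=(1-q)/\ell_q(z)$. This parametrizes $[0,1/(1-z))$, and

$$1+\lambda_q(z-x)=\frac{\ell_q(x)}{\ell_q(z)},\qquad \lambda_q-\lambda_{q'}=\frac{q'-q}{\ell_q(z)\ell_{q'}(z)}.\tag{5.3}$$

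Consequently

$$H_\nu(\lambda_{q'})-H_\nu(\lambda_q)=(q'-q)\int\frac{(z-x)^2}{\ell_q(x)\ell_{q'}(x)}\,d\nu.\tag{5.4}$$

We shall also need the implication

$$H_\nu(\lambda_q)\ge0\quad\Longrightarrow\quad H_\nu\big(\tfrac12\ell_q(z)\lambda_q\big)\ge\tfrac12H_\nu(0).\tag{5.5}$$

To see it, note that $H_\nu(0)-H_\nu(\lambda)=\lambda\int(z-x)^2/(1+\lambda(z-x))\,d\nu$. For $0<s\le1$, the ratio of $1+\lambda_q(z-x)$ to $1+s\lambda_q(z-x)$ is at most $1/\ell_q(z)$. Hence

$$H_\nu(0)-H_\nu(s\lambda_q)\le\frac{s}{\ell_q(z)}\big(H_\nu(0)-H_\nu(\lambda_q)\big).$$

Taking $s=\ell_q(z)/2$ gives (5.5).

**Lemma 5.3.** *Let $0<\varepsilon<1$, and consider the property*

$$\nu f=\nu'f\quad\Longrightarrow\quad K(\nu',z)\ge(1-\varepsilon)K(\nu,z)\ \text{ for all }0\le z\le1-u.\tag{5.6}$$

*It is necessary for the existence of an $f$-policy with efficiency $1-\varepsilon$ on $\{m^*\le1-u\}$. It is sufficient if $x$ is a coordinate of $f$.*

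*Proof.* By F1, $J_f(\nu,z)=\inf\{K(\nu',z):\nu'f=\nu f\}$ for $z<1$. If $x$ is a coordinate, Pinsker's inequality gives $J_f(\nu,z)\ge2(z-m_\nu)^2$ for all $z>m_\nu$. Sufficiency follows from Theorems 4.1(a) and 2.2.

Suppose that (5.6) fails at $\nu,\nu',z$. By (5.1), $K(\cdot,z)$ is finite, convex and lower semicontinuous along any segment, hence continuous along it. Mixing the same small amount of the uniform law into $\nu$ and $\nu'$, we may therefore assume that $\nu$ is full. Note that $K(\nu,z)>0$, so $m_\nu<z$.

Choose $\rho$ with $m_\rho>z$ and $\mathcal I(\nu',\rho)<(1-\varepsilon)K(\nu,z)$. Replacing $\rho$ by $(1-s)\rho+s\nu$ raises $\mathcal I(\nu',\rho)$ by at most $-\log(1-s)$, so we may also assume that $\nu\ll\rho$. By F1, $I_\rho(\nu f)<(1-\varepsilon)K(\nu,z)$. Give one arm the law $\nu$ and the others the point mass $\delta_z$. By Theorem 4.1(b), every $f$-policy has $\liminf R_n/\log n>\Gamma/(1-\varepsilon)$ at this configuration. ∎

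The same nodes serve in both halves of Theorem 5.2. Let

$$\omega(t):=\big(L-(t-\Lambda)^+\big)^+,\qquad t_0:=-2\log L.$$

For each integer $k$ with $0\le k\le\pi^{-2}\int_{t_0}^\infty\omega$, let $t_k$ be the least solution of $\int_{t_0}^{t_k}\omega=\pi^2k$. There are $M(L)+O(L\log L)$ such points. They lie in $[t_0,\Lambda+L]$ and are at least $1/L$ apart. We call the numbers $e^{-t_k}$ the *main nodes*.

**Lemma 5.4.** *The main nodes $q_k=e^{-t_k}$ satisfy*

$$\prod_k\frac{|\sqrt q-\sqrt{q_k}|}{\sqrt q+\sqrt{q_k}}\le L^Ce^{-L}\max(1,u/q)\qquad(0<q\le1),\tag{5.7}$$

$$\prod_{k\ne j}\frac{|q_j-q_k|}{q_j+q_k}\ge L^{-C}e^{-L/2}\max(1,u/q_j)^{1/2}\qquad\text{for every }j.\tag{5.8}$$

*Proof.* See the Appendix. ∎

For any positive numbers $q_1,\dots,q_N$, with repetitions allowed, let

$$V:=\{P/(\ell_{q_1}\cdots\ell_{q_N}):P\text{ a polynomial of degree at most }N+1\}.$$

This space has dimension $N+2$ and contains $1$ and $x$. It is therefore spanned by $1$ and a statistic $f$ of dimension $N+1$ with first coordinate $x$. When the $q_k$ are distinct we may take

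$$f(x)=\Big(x,\ \frac{x^2}{1-x+q_1x},\ \dots,\ \frac{x^2}{1-x+q_Nx}\Big).$$

**Lemma 5.5.** *Let $\nu$ and $\nu'$ have the same integrals on $V$, where $N\ge2$. Let $0<q<1$ and $q\le q_j\le1$, and put $B:=\prod_{k\ne j}|\sqrt q-\sqrt{q_k}|/(\sqrt q+\sqrt{q_k})$. Then*

$$H_\nu(\lambda_q)^+-H_{\nu'}(\lambda_q)^+\le4B\,H_\nu(\lambda_{q_j})^+.$$

*Proof.* Put $w^2=(x-1)/x$, so that $\ell_{q_k}(x)=x(q_k-w^2)$. Define

$$D(x):=\prod_{k\ne j}\ell_{q_k}(x),\qquad A(x):=\frac{x^{N-1}}2\Big\{\prod_{k\ne j}(\sqrt{q_k}+w)^2+\prod_{k\ne j}(\sqrt{q_k}-w)^2\Big\}.$$

Both are polynomials in $x$ of degree at most $N-1$. For $0<x\le1$ the number $w$ is imaginary, so $|A|\le D$ on $[0,1]$.

At the zero $x_q=1/(1-q)$ of $\ell_q$ we have $w^2=q$. Hence $c:=D(x_q)/A(x_q)$ satisfies $|c|\le2B$. Write $D-cA=\ell_qP$, where $\deg P\le N-2$. Then

$$\Big|\frac1{\ell_q}-\frac PD\Big|\le\frac{2B}{\ell_q}\qquad\text{on }[0,1].\tag{5.9}$$

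Since $(z-x)/\ell_{q_j}\in V$, we have $H_\nu(\lambda_{q_j})=H_{\nu'}(\lambda_{q_j})=:h$. The function $(z-x)^2P/(D\ell_{q_j})$ also lies in $V$. So (5.4) and (5.9) give

$$(1+2B)\big(h-H_\nu(\lambda_q)\big)\ge(1-2B)\big(h-H_{\nu'}(\lambda_q)\big).$$

Both differences are non-negative. The lemma is trivial unless $H_\nu(\lambda_q)>0$ and $4B<1$. In that case

$$h-H_\nu(\lambda_q)\ge(1-4B)\big(h-H_{\nu'}(\lambda_q)^+\big),$$

and rearranging gives the assertion. ∎

*Proof of Theorem 5.2(a).* Form $V$ from the main nodes together with the *dyadic nodes* $1,\frac12,\dots,2^{-J}$, where $J:=\lceil\log_2(1/u)\rceil$. The dimension is as claimed. Fix $z\le1-u$, and write $H:=H_\nu$ and $K:=K(\nu,z)$.

Let $0<q<1$ satisfy $H(\lambda_q)>0$, and let $q_j$ be the smallest dyadic node with $q_j\ge q$. We claim that

$$H(\lambda_{q_j})\le2H(\lambda_q/4).\tag{5.10}$$

If $q>\frac12$, then $\lambda_{q_j}=0$ and $\ell_q(z)\ge\frac12$, so (5.10) follows from (5.5). If $q\le\frac12$, then $q_j\le\frac12$, and either $q_j\le2q$ or $q_j\le u\le1-z$. In both cases $\ell_{q_j}(z)\le2\ell_q(z)$. Hence $\lambda_{q_j}\ge\lambda_q/4$, and (5.10) follows by monotonicity.

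Let $\beta:=L^Ce^{-L}<1$ be the factor in (5.7), and put $\bar B(q):=\min\{1,\beta\max(1,u/q)\}$. The product $B$ of Lemma 5.5 contains all the main factors, and its other factors are at most $1$. So $B\le\bar B(q)$. By (5.2), Lemma 5.5 and (5.10),

$$K-K(\nu',z)\le8\int_{0<q<1}\bar B(q)\,H(\lambda_q/4)^+\,|d\lambda_q|.$$

On $q\ge u$ we have $\bar B=\beta$, and this range contributes at most $32\beta K$.

On $q<u$ we have $\lambda_q\ge1/(4(1-z))$. Monotonicity gives $\lambda H(\lambda)^+\le K$, so $H(\lambda_q/4)^+\le16(1-z)K$. Also $|d\lambda_q/dq|=\ell_q(z)^{-2}\le(1-z)^{-2}$. This range therefore contributes at most

$$\frac{128K}u\int_0^u\min(1,\beta u/q)\,dq=128K\beta\Big(1+\log\frac1\beta\Big).$$

The total is at most $L^Ce^{-L}K$. ∎

*Proof of Theorem 5.2(b).* Keep only the main nodes with $t_k\ge1$. Their number $N$ is $M(L)+O(L\log L)$, so we may assume that $d\le N-3$. Inequality (5.8) remains true, since only factors smaller than $1$ have been removed. Write

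$$q=e^{-t},\qquad r=q/u,\qquad r_k=q_k/u.$$

The $t_k$ are $1/L$-separated and at most $\Lambda+L$. Hence, for all $r>0$,

$$\sum_k\frac{\sqrt{rr_k}}{r+r_k}\le CL,\qquad\sum_k(1+r_k)^{-1/2}\le CL^2.\tag{5.11}$$

*Step 1: two laws with the same summary.* Put

$$x_*:=1-2u,\qquad x_k:=\frac1{1+q_k},\qquad\mu_k:=\frac{c}{L^2}\,\frac{r_k}{(1+r_k)^{5/2}}.$$

By (5.11), the absolute constant $c>0$ can be chosen so that $\sum\mu_k\le\frac18$ and $\sum\mu_k/r_k\le\frac18$. Consider the vectors $\eta\in\mathbb R^N$ with

$$\sum_k\eta_k=0,\qquad\sum_k\eta_kr_k=0,\qquad\max_k|\eta_k|/\mu_k=1.\tag{5.12}$$

They form the unit sphere of a normed space of dimension $N-2$. Each defines a probability measure

$$\nu_\eta:=\Big(1-\sum_k\mu_k\Big)\delta_{x_*}+\sum_k(\mu_k+\eta_k)\delta_{x_k},$$

and

$$\int\frac{d\nu_\eta}{1-x}\le\frac1{2u}+\frac4u\sum_k\frac{\mu_k}{r_k}\le\frac1u.\tag{5.13}$$

By the Borsuk–Ulam theorem, $T(\nu_\eta)=T(\nu_{-\eta})$ for some $\eta$ satisfying (5.12). Fix this $\eta$ and define

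$$\Psi(t):=\sum_k\eta_k\log\ell_q(x_k).$$

*Step 2: $\Psi'$ is not small at every node.* Since $\ell_q(x_k)=ux_k(r+r_k)$, we have $\Psi'(t)=-\sum_k\eta_kr/(r+r_k)$. By (5.12), $\sum_k\eta_k(r_k^2-r^2)/(r+r_k)=0$. Therefore

$$G(t):=-\frac{1+r^2}{\sqrt r}\,\Psi'(t)=\sum_k\frac{\sqrt{rr_k}}{r+r_k}\,\alpha_k,\qquad\text{where }\alpha_k:=\frac{1+r_k^2}{\sqrt{r_k}}\,\eta_k.\tag{5.14}$$

Let $w_k:=\min(1,r_k)^{1/2}$. Then $|\alpha_k|\le CL^{-2}w_k$ for all $k$, and $|\alpha_k|\ge C^{-1}L^{-2}w_k$ for some $k$.

The matrix $W_{jk}:=\sqrt{r_jr_k}/(r_j+r_k)$ is a scaled Cauchy matrix. The explicit formula for its inverse [18] gives

$$|(W^{-1})_{kj}|=\frac{4W_{kj}}{b_kb_j},\qquad b_j:=\prod_{l\ne j}\frac{|r_j-r_l|}{r_j+r_l}.$$

By (5.8), $1/b_j\le L^Ce^{L/2}w_j$. Invert (5.14) at the nodes and use (5.11). This gives

$$|\alpha_k|\le L^Ce^Lw_k\max_jw_j|G(t_j)|\qquad\text{for every }k.$$

So $w_j|G(t_j)|\ge L^{-C}e^{-L}$ for some $j$. As $w_j(1+r_j^2)/\sqrt{r_j}\le C(1+r_j)^{3/2}$, we obtain

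$$|\Psi'(t_j)|\ge L^{-C}e^{-L}(1+r_j)^{-3/2}.\tag{5.15}$$

*Step 3: $\Psi$ itself is not small everywhere.* The function $\Psi$ is analytic in the strip $|\operatorname{Im}t|\le\frac12$. There $|r+r_k|\ge\max(|r|,r_k)$ and $|1+r^2|\ge\max(1,|r|^2)$. So (5.14) and (5.11) give $|\Psi'(t)|\le C(1+|r|)^{-3/2}$ in the strip. Hence

$$F(\zeta):=(1+r_j)^{3/2}\{\Psi(t_j+\zeta)-\Psi(t_j)\}$$

is bounded by $C$ on $|\zeta|\le\frac12$.

By Cauchy's estimates, the Taylor polynomial of $F$ of degree $\lceil3L\rceil$ is within $Ce^{-2L}$ of $F$ on $[-\frac14,\frac14]$. Bernstein's inequality for this polynomial gives

$$|F'(0)|\le4\lceil3L\rceil\Big(\max_{[-1/4,1/4]}|F|+Ce^{-2L}\Big).$$

By (5.15), the maximum is at least $L^{-C}e^{-L}$. So there is a real $t$ with $|t-t_j|\le\frac14$ at which

$$|\Psi(t)|\ge L^{-C}e^{-L}(1+r)^{-3/2}.\tag{5.16}$$

Fix this $t$, and note that $q=e^{-t}<1$. Changing the sign of $\eta$ if necessary, assume that $\Psi(t)>0$. Put $\nu:=\nu_\eta$ and $\nu':=\nu_{-\eta}$.

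*Step 4: the choice of $z$.* Define $z\in(0,1)$ by $\int(z-x)/\ell_q(x)\,d\nu'=0$. Then $H_{\nu'}(\lambda_q)=0$, so $H_{\nu'}\le0$ at the endpoint $\lambda=1/(1-z)$. This says that $(1-z)\int d\nu'/(1-x)\ge1$. By (5.13), $z\le1-u$.

The value $\lambda_q$ is optimal in (5.1) for $\nu'$ and admissible for $\nu$. Hence

$$K(\nu,z)\ge K(\nu',z)+2\Psi(t).\tag{5.17}$$

It remains to bound $K(\nu',z)$. The equation $H_{\nu'}(\lambda_q)=0$ gives $\ell_q(z)\int d\nu'/\ell_q=1$. With $Y(x):=\ell_q(x)/\ell_q(x_*)$, two uses of $\log s\le s-1$ yield

$$K(\nu',z)=\int\log Y\,d\nu'+\log\int\frac{d\nu'}Y\le\int\frac{(Y-1)^2}Y\,d\nu'.$$

The integrand vanishes at $x_*$. At the other atoms,

$$|\ell_q(x_k)-\ell_q(x_*)|\le2u(1+r_k),\qquad\ell_q(x_k)\ge\tfrac12u(r+r_k),\qquad\ell_q(x_*)\ge\tfrac12u(1+r).$$

Therefore

$$K(\nu',z)\le\frac C{L^2(1+r)}\sum_k\frac{r_k}{(1+r_k)^{1/2}(r+r_k)}\le C(1+r)^{-3/2}.$$

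The last step uses the first bound of (5.11) when $r\ge1$ and the second when $r<1$. Together with (5.16) and (5.17), this proves (b). ∎

**Remark 5.6.** Theorem 5.2(a) applies to the empirical measure $\hat\nu$ of every sample, and it gives an explicit way to use the stored sums. Add a node, if necessary, so that the number $N$ of nodes defining $V$ is even. The sums determine the moments of orders $0,\dots,N+1$ of the measure $d\hat\nu/\prod_k\ell_{q_k}$. Take the Gaussian quadrature rule for these moments and multiply its weights by $\prod_k\ell_{q_k}$. The result is a probability measure $\nu^\sharp$ with at most $N/2+1$ atoms that agrees with $\hat\nu$ on $V$. With $\varepsilon=L^Ce^{-L}$,

$$(1-\varepsilon)K(\hat\nu,z)\le K(\nu^\sharp,z)\le(1-\varepsilon)^{-1}K(\hat\nu,z)\qquad(0\le z\le1-u).$$

Procedures such as those of [6] and [9] compare $iK(\hat\nu,z)$, for a sample of size $i$, with a threshold of order $\log n$. For a given horizon $n$, the choice $\varepsilon=1/\log n$ amounts to moving that threshold by $O(1)$ when $z\le1-u$. For fixed $u$ it takes $(1+o(1))(\log\log n)^2/(2\pi^2)$ sums.

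## 6. Examples

**Example 6.1** (power moments). Let $\mathcal N$ be as in Section 5 and let $f(x)=(x,\dots,x^d)$, $d\ge3$. We show that the least $\varepsilon$ for which (5.6) holds satisfies

$$\frac c{d^2}\le\varepsilon\le\frac8{u^2(d-2)^2},$$

with an absolute constant $c>0$. By Lemma 5.3, for fixed $u$ the number of moments needed is of order $\varepsilon^{-1/2}$.

For the upper bound, apply Lemma 5.5 with $d-1$ nodes equal to $1$. Then $B\le e^{-2(d-2)\sqrt q}$. We may assume that $H_\nu(0)>0$. Let $[0,\lambda^*)$ be the set on which $H_\nu>0$. The bound on $B$ increases with $\lambda_q$, so its average over $[0,\lambda^*)$ is at most its average over $[0,1/(1-z))$. The latter is at most

$$\frac1u\int_0^1e^{-2(d-2)\sqrt q}\,dq\le\frac1{2u(d-2)^2}.$$

Hence $K(\nu,z)-K(\nu',z)\le2\lambda^*H_\nu(0)/(u(d-2)^2)$. By (5.5), $K(\nu,z)\ge u\lambda^*H_\nu(0)/4$. The upper bound follows.

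For the lower bound put $N:=d+1$, $a:=1/(16N^2)$, and

$$y_k:=a+(1-a)\sin^2\frac{k\pi}{2N},\qquad k=0,\dots,N.$$

Let $e_k:=(-1)^k$, halved for $k=0$ and $k=N$. These weights annihilate all polynomials of degree at most $d$ at the Chebyshev points $y_k$. So $h(s):=\sum_ke_k/(y_k+s)$ is a constant multiple of $1/\prod_k(y_k+s)$, and has constant sign for $s\ge0$.

Since $y_k\ge k^2/N^2$, we have $\sum_{k\ge1}1/y_k\le2N^2$. Hence $h\ge1/(4a)-2N^2=2N^2$ on $[0,a]$, and

$$-\sum_ke_k\log y_k=\int_0^\infty h(s)\,ds\ge\tfrac18.$$

With $\beta:=1/(20N^2)$, define

$$\nu_\pm:=(1-\beta N)\delta_0+\beta\sum_k(|e_k|\mp e_k)\delta_{1-y_k}.$$

These laws have the same first $d$ moments, and $\int d\nu_-/(1-x)\le2$. Define $z\le\frac12$ by $(1-z)\int d\nu_-/(1-x)=1$. For $\nu_-$, the supremum in (5.1) is then approached at the right endpoint. Thus $K(\nu_-,z)\le\log2$ and

$$K(\nu_+,z)-K(\nu_-,z)\ge\int\log(1-x)\,d(\nu_+-\nu_-)\ge\beta/4.$$

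This proves the lower bound.

**Example 6.2** (Laplacian). Let $\mathcal N=\{\rho_z:0\le z\le1\}$, where $\rho_z$ has density $h_z(x)=\frac12e^{-|x-z|}$ on $\mathbb R$. This is Example 5.9 of [2] with a bounded parameter set. We show that the least dimension giving efficiency $1-\varepsilon$ on $\{m^*<1\}$ is of order $1/\varepsilon$. For $\delta=z-y\in(0,1]$,

$$\mathcal I(\rho_y,\rho_z)=\delta-1+e^{-\delta}\ge\delta^2/3,$$

and this equals $K(\rho_y,z)$ when $z<1$.

For the upper bound, let $1$ and $f$ span the continuous functions that are linear between the points $k/d$ and constant on each side of $[0,1]$. Let $\psi:=\log(h_y/h_z)$, let $\hat\psi$ be its interpolant in this space, and put $v:=\hat\psi-\psi$. Then $|v|\le2\delta$, and $v$ vanishes outside two cells of total $\rho_y$-mass at most $1/d$. Using $\hat\psi$ in the definition of $I_{\rho_z}$,

$$I_{\rho_z}(\rho_yf)\ge\mathcal I(\rho_y,\rho_z)-\int(e^v-1-v)\,d\rho_y\ge\mathcal I(\rho_y,\rho_z)-\frac{8\delta^2}d.$$

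For $d>24$, Theorems 4.1(a) and 2.2 give efficiency $1-24/d$.

For the lower bound, let $f$ be any statistic of dimension $d$. Let $\Pi$ be the orthogonal projection of $L^2[0,1]$ onto the orthogonal complement of the span of $1$ and $f$. Put $s_y(x):=\operatorname{sign}(x-y)$, and consider $y=k/(2d+4)$ for $1\le k\le2d+3$.

The $2d+2$ successive differences of these functions $s_y$ are orthogonal, each with squared norm $2/(d+2)$. A projection of rank at most $d+1$ captures at most half of their total squared norm. So $\Pi$ leaves one of the differences with squared norm at least $1/(d+2)$. Hence some $y\in(0,1)$ has $\|\Pi s_y\|^2\ge1/(4d+8)$.

Put $v:=\Pi s_y/(2e)$, extended by zero outside $[0,1]$. This function is bounded. For small $\delta$, $h_y+\delta v$ is the density of a law $\nu'$ with $\nu'f=\rho_yf$. The ratio $d\nu'/d\rho_{y+\delta}$ is $1+\delta(v/h_y-s_y)+O(\delta^2)$ outside $[y,y+\delta]$, and $1+O(\delta)$ inside. Since $h_y\ge1/(2e)$ on $[0,1]$,

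$$\lim_{\delta\downarrow0}\frac{\mathcal I(\nu',\rho_{y+\delta})}{\mathcal I(\rho_y,\rho_{y+\delta})}=\int\Big(\frac v{h_y}-s_y\Big)^2h_y\,dx\le1-\frac{\|\Pi s_y\|^2}{2e}.$$

Apply F1 and Theorem 4.1(b) with $\nu=\rho_y$ and $\rho=\rho_{y+\delta}$, giving the other arms the law $\rho_z$ with $z\uparrow y+\delta$. It follows that efficiency $1-\varepsilon$ requires $\varepsilon\ge1/(8e(d+2))$.

## 7. Conclusion

The number of sample means needed for efficiency $1-\varepsilon$ is not governed by the number of parameters of the family. One suffices for the one-parameter exponential families treated in [2]. The one-parameter Laplacian family needs of the order of $1/\varepsilon$. The family of all distributions on $[0,1]$, with means bounded away from $1$, needs only $(1+o(1))\log^2(1/\varepsilon)/(2\pi^2)$. To this order, no continuous summary of a distribution determines its Kullback–Leibler constants with fewer coordinates.

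Our regret lower bounds concern indices that satisfy A1–A3 and use a statistic fixed in advance. They do not apply to updates that adapt to the past, such as those of [4]. We have also counted real numbers rather than bits, and have not studied the precision to which the sums must be kept.

## Appendix

*Proof of Lemma 5.4.* Let $\chi(s):=-\log|\tanh(s/2)|$. This function is even and decreases on $(0,\infty)$. It is at most $\log(C/|s|)$ for $|s|\le1$, and at most $Ce^{-|s|}$ for $|s|\ge1$. The expansion $\chi(s)=2\sum_{k\text{ odd}}e^{-k|s|}/k$ gives $\int_{\mathbb R}\chi=\pi^2/2$. With $q=e^{-t}$, the products in (5.7) and (5.8) are

$$\exp\Big\{-\sum_k\chi\big(\tfrac12(t-t_k)\big)\Big\}\qquad\text{and}\qquad\exp\Big\{-\sum_{k\ne j}\chi(t_j-t_k)\Big\}.$$

Let $\chi_L:=\min\{\chi,\chi(1/L)\}$. Its total variation is $O(\log L)$, and $\int(\chi-\chi_L)=O(L^{-1}\log L)$. The distribution functions of the measures $\sum_k\delta_{t_k}$ and $\pi^{-2}\omega(s)1\{s\ge t_0\}\,ds$ differ by at most $1$. Integrating by parts and using $\omega\le L$, we get, for $a\in\{\frac12,1\}$ and all $t$,

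$$\sum_k\chi_L(a(t-t_k))=\frac1{\pi^2}\int_{t_0}^\infty\chi(a(t-s))\,\omega(s)\,ds+O(\log L).$$

Since $\omega$ is $1$-Lipschitz and $\int|s|\chi(s)\,ds<\infty$,

$$\frac1{\pi^2}\int_{-\infty}^\infty\chi(a(t-s))\,\omega(s)\,ds=\frac{\omega(t)}{2a}+O(1).$$

Take $a=\frac12$ and $t\ge0$. The range $s<t_0$ contributes $O(Le^{t_0/2})=O(1)$. As $\chi\ge\chi_L$,

$$\sum_k\chi\big(\tfrac12(t-t_k)\big)\ge\omega(t)-C\log L\ge L-(t-\Lambda)^+-C\log L.$$

Because $e^{(t-\Lambda)^+}=\max(1,u/q)$, this is (5.7).

Now take $a=1$ and $t=t_j$. The points are $1/L$-separated, so $\chi(t_j-t_k)=\chi_L(t_j-t_k)$ for $k\ne j$. Hence

$$\sum_{k\ne j}\chi(t_j-t_k)\le\tfrac12\omega(t_j)+C\log L.$$

Because $\omega(t_j)=L-(t_j-\Lambda)^+$, this is (5.8). ∎
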